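# Necessary and Sufficient Conditions for Lipschitz Stability in State-Constrained Elliptic Boundary Control in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumann boundary control of a stationary Ginzburg–Landau equation is considered on a smooth planar domain, with smooth pointwise bounds on the state in the whole closed domain. For local minimizers satisfying a linearized Slater condition, Lipschitz stability with respect to the data of the objective and of the equation is characterized. It is equivalent to a second order condition together with a condition on how the optimal state touches its bounds. The latter depends on the norm of the source term. In $L^2$, there must be no contact at all. In $L^q$, $2<q<\infty$, contact must be transversal and confined to the boundary. In $W^{1,q}$, $2<q\le4$, finitely many nondegenerate interior contact points are also allowed, unless the entire boundary is active. In the stable cases, the adjoint state and the multiplier are Lipschitz as well, in suitable norms. If the contact condition fails, no Hölder exponent above $1/2$ is possible. The exponent $1/2$ holds under the second order condition.

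**Keywords.** Optimal boundary control, semilinear elliptic equations, state constraints, Lipschitz stability, Hölder stability

**Mathematics Subject Classification (2020).** 49K20, 49K40, 90C31

## 1. Introduction

The subject of this paper is the following family $P(p)$ of boundary control problems on a bounded domain $\Omega\subset\mathbb R^2$ with smooth boundary $\Gamma$:

$$\text{Minimize}\quad \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u-u_d\|_{L^2(\Gamma)}^2\quad\text{over } u\in L^2(\Gamma) \tag{1}$$

$$\text{s.t.}\quad -D\Delta y+\beta y^3+\alpha y=f\ \text{ on }\Omega,\qquad D\,\partial_ny=u\ \text{ on }\Gamma \tag{2}$$

$$\text{and}\quad y_a\le y\le y_b\ \text{ on }\overline\Omega. \tag{3}$$

The bounds $y_a<y_b$ are smooth and fixed. We ask when a local minimizer depends Lipschitz continuously on $p=(y_d,u_d,f,D,\alpha,\beta,\gamma)$.

For *distributed* control of this equation, Griesse [8, Theorem 3.10] proved Lipschitz dependence on $p$, with $f\in L^2(\Omega)$, under a coercivity condition. No assumption on the active set is needed there. For boundary control, he treated linear equations with perturbations of the objective and the boundary data [8, Theorem 4.3]. The semilinear boundary case was left open, because no stability estimate was available for the multiplier or for the adjoint state inside $\Omega$ [8, Sections 4 and 5].

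We settle this case for local minimizers satisfying a linearized Slater condition and for three kinds of source spaces. By Theorem 2.6, Lipschitz stability is *equivalent* to a second order condition together with an explicit geometric condition on the contact set. The theorem has three consequences.

Firstly, the direct analogue of [8, Theorem 3.10] fails whenever the state constraint is active anywhere, and no second order condition can repair this.

Secondly, for sources in $W^{1,q}(\Omega)$, $2<q\le 4$, the second order condition does give Lipschitz stability in a natural situation: transversal contact on an arbitrary closed proper subset of $\Gamma$, together with finitely many nondegenerate interior contact points. Here we also obtain the missing estimates for the adjoint state and the multiplier.

Thirdly, under the second order condition, the best Hölder exponent of the solution map is either $1$ or $1/2$.

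Earlier characterizations of Lipschitz stability for elliptic problems concern *control constraints*, see Malanowski and Tröltzsch [13] and Qui and Wachsmuth [16]. Sufficient conditions for *mixed constraints* are given in [1]. For pure state constraints and boundary control, first and second order optimality conditions go back to Casas [4] and to Casas, Tröltzsch and Unger [5]. Perturbation estimates for semilinear state-constrained problems were derived by Hinze and Meyer [10].

In abstract optimization, uniform quadratic growth and a constraint qualification yield the exponent $1/2$, while Lipschitz stability needs more, such as nondegeneracy of the constraints; see [3, 14, 17] and also [6]. For (1)–(3), this leaves open what happens at interior contact, where the linearized control-to-state map is compact. To our knowledge, no characterization of Lipschitz stability has been published for this case. Sections 3 and 6 adapt known arguments on uniform growth, tilt stability and semi-infinite programming [3, 9, 15]. The new arguments are in Sections 4 and 5.

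The paper is arranged as follows. Section 2 states the main theorem, and Section 3 proves Hölder stability. Section 4 estimates the adjoint state under the contact condition. Sections 5 and 6 show that the contact condition and the second order condition are necessary.

Throughout, $n$ is the outer and $\nu=-n$ the inner unit normal, and $d(x)=\operatorname{dist}(x,\Gamma)$. By $\mathcal M(\overline\Omega)$ we denote the finite signed Borel measures on $\overline\Omega$. Norms of controls are those of $L^2(\Gamma)$, and $c,C$ are generic positive constants. Cutoff functions are smooth with values in $[0,1]$. Standard elliptic regularity [7] is used without further reference.

## 2. A semilinear boundary control problem

*Assumption 2.1.* The domain $\Omega\subset\mathbb R^2$ is bounded with $C^\infty$ boundary, and $y_a,y_b\in C^\infty(\overline\Omega)$ satisfy $y_a<y_b$. The source space $F$ is one of

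$$L^2(\Omega)\ \ (\text{then } q:=2),\qquad L^q(\Omega)\ \ (2<q<\infty),\qquad W^{1,q}(\Omega)\ \ (2<q\le4).$$

The parameter space is $\Pi=L^2(\Omega)\times L^2(\Gamma)\times F\times\mathbb R^4$, and $\Pi^+$ is its subset where $D,\alpha,\beta,\gamma>0$.

We use the state spaces

$$Y=\{y\in H^1(\Omega):\Delta y\in L^2(\Omega),\ \partial_ny\in L^2(\Gamma)\},\qquad Y_F=\{y\in Y:\Delta y\in F\}$$

with their graph norms. The following facts are consequences of [12, Chapter 2, Section 7]. With equivalent norms, $Y=\{y\in H^{3/2}(\Omega):\Delta y\in L^2(\Omega)\}$, and $C^\infty(\overline\Omega)$ is dense in $Y$. If $A=-D\Delta+a$ with $a\in L^\infty(\Omega)$ and $\operatorname{ess\,inf}a>0$, then

$$z\mapsto(Az,\partial_nz)\in L^2(\Omega)\times L^2(\Gamma),\qquad z\mapsto(Az,z|_\Gamma)\in L^2(\Omega)\times H^1(\Gamma) \tag{4}$$

are isomorphisms on $Y$. Moreover, $Y\hookrightarrow W^{1,4}(\Omega)\hookrightarrow C^{0,1/2}(\overline\Omega)$ and $Y_F\hookrightarrow W^{2,q}_{\rm loc}(\Omega)$. For $F=W^{1,q}(\Omega)$, we have $Y_F\hookrightarrow W^{3,q}_{\rm loc}(\Omega)\hookrightarrow C^2(\Omega)$.

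**Proposition 2.2** (The State Equation). *Equation (2) has a unique solution $y(u,p)\in Y_F$, and this defines a $C^\infty$ map on $L^2(\Gamma)\times\Pi^+$. Its derivative with respect to $u$ in the direction $v$ is the solution $z_v$ of*

$$Az_v:=-D\Delta z_v+(3\beta y^2+\alpha)z_v=0,\qquad D\,\partial_nz_v=v.$$

*If $u_k\rightharpoonup u$ and $p_k\to p$, then $y(u_k,p_k)\to y(u,p)$ uniformly.*

*Proof.* Monotone operator theory gives a unique solution in $H^1(\Omega)$ and an a priori bound. Since $y^3\in L^2(\Omega)$, the bound holds in $Y$. The compact embedding $Y\hookrightarrow C(\overline\Omega)$ gives the last claim. Smoothness into $Y$ follows from (4) and the implicit function theorem. Smoothness into $Y_F$ follows from (2), because $W^{1,4}(\Omega)$ is an algebra embedded in $F$. $\square$

The *gap* and the *contact set* of a state $y$ are

$$g_y=\min\{y_b-y,\ y-y_a\},\qquad Z(y)=\{x\in\overline\Omega:g_y(x)=0\}.$$

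*Assumption 2.3.* The control $u^*$ is a local minimizer of $P(p^*)$, where $p^*\in\Pi^+$. Its state $y^*$ satisfies the linearized Slater condition

$$y_a<y^*+z_{\hat v}<y_b\quad\text{on }\overline\Omega\quad\text{for some }\hat v\in L^2(\Gamma). \tag{5}$$

Both assumptions are in force from now on, and we write $g^*$ and $Z^*$ for the gap and contact set of $y^*$. By the maximum principle, (5) is automatic if only one bound is active.

Let $J(u,p)$ be the objective (1) evaluated at $y=y(u,p)$, and put

$$\mathcal L(u,p,\mu)=J(u,p)+\int_{\overline\Omega}y(u,p)\,d\mu .$$

A measure $\mu\in\mathcal M(\overline\Omega)$ is *admissible* for $y$ if $\mu^+$ is supported in $\{y=y_b\}$ and $\mu^-$ in $\{y=y_a\}$. A feasible control $u$ is a *critical point* with *multiplier* $\mu$ if $\mu$ is admissible and $\mathcal L_u(u,p,\mu)=0$. By (4), the last equation holds if and only if there is an *adjoint state* $\lambda\in L^2(\Omega)$, uniquely determined by $\mu$, such that

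$$\int_\Omega\lambda\,Az+\gamma\int_\Gamma(u-u_d)\,D\partial_nz+\int_\Omega(y-y_d)z+\int_{\overline\Omega}z\,d\mu=0\qquad\forall z\in Y. \tag{6}$$

Testing (6) with $y_{uu}(v,v)$ gives

$$\mathcal L_{uu}(u,p,\mu)(v,v)=\int_\Omega(1+6\beta y\lambda)z_v^2+\gamma\|v\|^2. \tag{7}$$

**Lemma 2.4** (Consequences of the Slater Condition). *The following hold in a neighborhood of $(u^*,p^*)$.*

(a) *Local minimizers are critical points. Multipliers and adjoint states are uniformly bounded. Along convergent sequences $(u_k,p_k)$, weak-star limits of multipliers are multipliers.*

(b) *If $g_{y(u,p)}\ge-\varepsilon$ with $\varepsilon\ge0$ small, then $u+C\varepsilon\hat v$ is feasible for $P(p)$.*

(c) *If $u^*$ is a strict local minimizer, then $P(p)$ restricted to a small closed ball around $u^*$ has minimizers, and they converge to $u^*$ as $p\to p^*$.*

(d) *Let $u$ be critical for $P(p)$ with multiplier $\mu$, and let $\tilde u$ be feasible for $P(\tilde p)$. With $e=\|\tilde u-u\|+\|\tilde p-p\|$ and derivatives taken at $(u,p,\mu)$,*

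$$J(\tilde u,\tilde p)-J(u,p)=\int|\tilde y-y|\,d|\mu|+\mathcal L_p(\tilde p-p)+\tfrac12\mathcal L_{uu}(\tilde u-u,\tilde u-u)+O\big(e\|\tilde p-p\|+e^3\big). \tag{8}$$

*Proof.* By continuity, the gap of $y+z_{\hat v}$ is at least some $c>0$ near $(u^*,p^*)$.

(a) Multipliers exist by [4, Theorem 5.2]. They satisfy $c|\mu|(\overline\Omega)\le-\int z_{\hat v}\,d\mu=J_u\hat v$, and then (6) bounds $\lambda$. Admissibility means that $\int(\bar y-y)\,d\mu\le0$ for all continuous $\bar y$ obeying (3). This inequality and $\mathcal L_u=0$ pass to the limit.

(b) We have $y(u+\tau\hat v,p)=(1-\tau)y+\tau(y+z_{\hat v})+O(\tau^2)$. Its gap is at least $-\varepsilon+c\tau-C\tau^2$.

(c) By (b), there are feasible controls converging to $u^*$. Minimizers $u_k$ for $p_k\to p^*$ exist by weak compactness and Proposition 2.2. Each weak limit $u$ is feasible for $P(p^*)$, and along the corresponding subsequence

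$$J(u,p^*)\le\liminf J(u_k,p_k)\le\limsup J(u_k,p_k)\le J(u^*,p^*).$$

Hence $u=u^*$ and $\|u_k-u_d^*\|\to\|u^*-u_d^*\|$, so the convergence is strong.

(d) Admissibility gives $\int(y-\tilde y)\,d\mu=\int|\tilde y-y|\,d|\mu|$. Now apply Taylor's formula to $\mathcal L$. $\square$

**Definition 2.5.** Let $0<\theta\le1$. We call $u^*$ *$\theta$-stable* if, for all $p$ near $p^*$, problem $P(p)$ has exactly one critical point $u_p$ in a fixed neighborhood of $u^*$, and

$$\|u_{p'}-u_{p''}\|\le L\|p'-p''\|_\Pi^\theta\qquad\text{for all }p',p''\text{ near }p^*.$$

For $\theta=1$, we call $u^*$ *Lipschitz stable*.

We now formulate the two conditions. Contact with the bounds is *transversal at $\Gamma$* if

$$\liminf_{\Omega\ni x\to\Gamma}\frac{g^*(x)}{d(x)}>0. \tag{T}$$

If $F=W^{1,q}(\Omega)$, a point of $Z^*\cap\Omega$ is *nondegenerate* when the Hessian $\nabla^2g^*$ is positive definite there, and $N^*$ denotes the set of these points. For the other source spaces, we put $N^*=\emptyset$. The *contact condition* (CC) is given by the following table.

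| Source space $F$ | Condition (CC) |
|---|---|
| $L^2(\Omega)$ | $Z^*=\emptyset$. |
| $L^q(\Omega)$, $2<q<\infty$ | (T) holds and $Z^*\subset\Gamma$. |
| $W^{1,q}(\Omega)$, $2<q\le4$ | (T) holds and $Z^*\cap\Omega=N^*$. If $N^*\ne\emptyset$, then $\Gamma\not\subset Z^*$. |

For a multiplier $\mu$ of $u^*$, define, with the value $+\infty$ permitted,

$$Q_\mu(v)=\mathcal L_{uu}(u^*,p^*,\mu)(v,v)+\sum_{x\in N^*}|\mu|(\{x\})\,\nabla z_v(x)^\top\big(\nabla^2g^*(x)\big)^{-1}\nabla z_v(x).$$

The sum is the curvature term familiar from semi-infinite programming [9]. The *second order condition* reads

$$Q_\mu(v)>0\quad\text{for all multipliers }\mu\text{ of }u^*\text{ and all }v\ne0\text{ with }z_v=0\text{ on }\operatorname{supp}\mu. \tag{SC}$$

It holds in particular if the counterpart of condition (AC) in [8], namely coercivity of (7) in all directions, is satisfied for every multiplier.

**Theorem 2.6** (Characterization of Lipschitz Stability). *Let Assumptions 2.1 and 2.3 hold.*

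(a) *The minimizer $u^*$ is Lipschitz stable if and only if (CC) and (SC) hold. In this case, for $p$ near $p^*$, the control $u_p$ is a local minimizer with unique multiplier and adjoint state, and*

$$\|y'-y''\|_{Y}+\|u'-u''\|+\|\lambda'-\lambda''\|_{L^{q/(q-1)}(\Omega)}+\|\mu'-\mu''\|_{W^{2,q}(\Omega)'}\le L\|p'-p''\|_\Pi. \tag{9}$$

(b) *If (CC) fails, then $u^*$ is not $\theta$-stable for any $\theta>1/2$.*

(c) *If (SC) holds, then $u^*$ is $\frac12$-stable.*

(d) *Suppose that (SC) holds and (CC) fails. Then every neighborhood of $p^*$ contains a parameter $p_0$, differing from $p^*$ only in $u_d$ and $f$, for which there is $\zeta\in C_c^\infty(\Omega)$ with the following property. Let $p_t$ arise from $p_0$ by adding $t\zeta$ to the source, and let $\lambda_t$ be any adjoint state of $u_{p_t}$. Then, for every $\delta>0$,*

$$\limsup_{t\downarrow0}\frac{\|u_{p_t}-u_{p_0}\|}{t^{1/2+\delta}}=\infty,\qquad\limsup_{t\downarrow0}\frac1{t^\delta}\Big|\int_\Omega(\lambda_t-\lambda_0)\zeta\Big|=\infty. \tag{10}$$

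In the situation of (d), the adjoint state therefore admits no Hölder estimate of any order, even as a distribution.

The proof has five steps.

1. Condition (SC) yields a growth inequality that is uniform in $p$. This proves (c) and reduces Lipschitz stability to an estimate for $\lambda$.
2. Condition (CC) yields that estimate, by Harnack's inequality and unique continuation.
3. Two contact configurations are shown to exclude every exponent above $1/2$.
4. If (CC) fails, one of them occurs arbitrarily close to $p^*$. This proves (b) and (d).
5. Lipschitz stability implies (SC), which completes (a).

## 3. Hölder stability

We begin with **Step 1**.

**Proposition 3.1** (Uniform Growth). *Let (SC) hold. There are $\kappa,C>0$ such that, near $(u^*,p^*)$ and in the notation of Lemma 2.4(d),*

$$J(\tilde u,\tilde p)-J(u,p)\ge\mathcal L_p(u,p,\mu)(\tilde p-p)+\kappa\|\tilde u-u\|^2-C\|\tilde p-p\|^2. \tag{11}$$

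*Proof.* Otherwise (11) fails with $\kappa=1/k$ and $C=k$ for some $(u_k,p_k)$ and $(\tilde u_k,\tilde p_k)$ converging to $(u^*,p^*)$ and some multipliers $\mu_k$. Put

$$t_k=\|\tilde u_k-u_k\|,\qquad S_k=\int|\tilde y_k-y_k|\,d|\mu_k|.$$

By (8), we have $t_k>0$ for large $k$ and $\|\tilde p_k-p_k\|=o(t_k)$. Along a subsequence, $(\tilde u_k-u_k)/t_k\rightharpoonup v$, the measures $\mu_k$ converge weak-star to a multiplier $\mu$ of $u^*$, and $\lambda_k\rightharpoonup\lambda$. Then $(\tilde y_k-y_k)/t_k\to z_v$ uniformly, and (7), (8) give

$$\limsup\frac{2S_k}{t_k^2}+\int_\Omega(1+6\beta^*y^*\lambda)z_v^2+\gamma^*\le0 .$$

In particular, $\int|z_v|\,d|\mu|=\lim S_k/t_k=0$, so $z_v=0$ on $\operatorname{supp}\mu$.

Let $x\in N^*$ and $H=\nabla^2g^*(x)$. On a small closed disc $B$ around $x$, the gaps $g_k,\tilde g_k$ converge to $g^*$ in $C^2(B)$. Thus $\mu_k|_B$ is concentrated at the unique minimizer $x_k$ of $g_k$ in $B$, we have $x_k\to x$, and the mass tends to $\mu(\{x\})$. Since $\tilde g_k\ge0$ at the point $x_k-H^{-1}\nabla\tilde g_k(x_k)$, Taylor's formula yields

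$$2\tilde g_k(x_k)\ge(1-o(1))\,\nabla\tilde g_k(x_k)^\top H^{-1}\nabla\tilde g_k(x_k).$$

As $(\tilde y_k-y_k)/t_k$ is bounded in $C^2(B)$ and $\nabla g_k(x_k)=0$, we have $\nabla\tilde g_k(x_k)/t_k\to\pm\nabla z_v(x)$. The point $x_k$ contributes $|\mu_k|(\{x_k\})\,\tilde g_k(x_k)$ to $S_k$. Hence $\liminf2S_k/t_k^2$ dominates every finite part of the sum in $Q_\mu(v)$.

We conclude that $Q_\mu(v)+\gamma^*(1-\|v\|^2)\le0$, where $\|v\|\le1$. This is impossible for $v=0$ and contradicts (SC) otherwise. $\square$

*Proof of Theorem 2.6(c).* By (11), $u^*$ is a strict local minimizer. Lemma 2.4(a),(c) provides local minimizers $u_p\to u^*$, and they are critical points. Let $u',u''$ be any nearby critical points for $p',p''$. Adding the two corresponding inequalities (11) gives

$$2\kappa\|u'-u''\|^2\le\big(\mathcal L_p(u',p',\mu')-\mathcal L_p(u'',p'',\mu'')\big)(p'-p'')+2C\|p'-p''\|^2. \tag{12}$$

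Since $\mathcal L_p$ is bounded, both local uniqueness and the exponent $1/2$ follow. $\square$

## 4. Stability of the adjoint state

**Step 2** rests on two lemmas. States do not converge in $C^1(\overline\Omega)$, because the controls are only in $L^2(\Gamma)$. The first lemma shows that the sign of the gap makes transversality stable nevertheless.

**Lemma 4.1** (Tangential Contact). *Let $q>2$, and let $g_k\ge0$ converge to $g$ in $Y_F$. Suppose that $\Omega\ni x_k\to x_0\in\Gamma$ and $g_k(x_k)/d(x_k)\to0$. Then $g(x_0+\tau\nu)/\tau\to0$ as $\tau\downarrow0$.*

*Proof.* Write $g_k=H_k+w_k$, with $H_k\ge0$ harmonic and $w_k\in W^{2,q}(\Omega)\cap H_0^1(\Omega)$. Decompose $g=H+w$ in the same way. Then $w_k\to w$ in $C^1(\overline\Omega)$ and $H_k\to H$ uniformly. Hence $H_k(x_k)/d(x_k)\to b:=-\partial_\nu w(x_0)$.

Let $R$ be a uniform radius of interior tangent discs, and let $s_k\in\Gamma$ be the point nearest to $x_k$. The function

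$$\tau\mapsto\frac{2R-\tau}{\tau}\,H_k\big(s_k+\tau\nu(s_k)\big)$$

is nonincreasing on $(0,R)$. This form of Harnack's inequality follows from Poisson's formula, since $(1+r)^2/|r-e^{i\vartheta}|^2$ is nondecreasing in $r\in(0,1)$. Compare its values at a fixed $\tau$ and at $d(x_k)$, and let $k\to\infty$. This gives $(2R-\tau)H(x_0+\tau\nu)/\tau\le2Rb$. Therefore $\limsup_{\tau\downarrow0}g(x_0+\tau\nu)/\tau\le b-b=0$. $\square$

Applied to $y_b-y$ and $y-y_a$, the lemma has the following consequence. If $q>2$ and (T) holds, there is $d_0>0$ such that

$$Z(y)\cap\{0<d<d_0\}=\emptyset\quad\text{for all }y\text{ near }y^*\text{ in }Y_F\text{ which obey (3).} \tag{13}$$

The second lemma is a version of the Runge property, obtained by the duality argument of Lax [11].

**Lemma 4.2** (Runge Property). *Let $A$ be as in (4), and let $I\subset\Gamma$ be a nonempty open arc. Let $E\subset\Omega$ be a compact null set with $\Omega\setminus E$ connected. If a measure $\hat\mu$ on $E$ annihilates all $z\in Y$ with $Az=0$ and $z|_\Gamma\in C_c^\infty(I)$, then $\hat\mu=0$. In particular, such $z$ attain arbitrary values at finitely many given points of $\Omega$.*

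*Proof.* Let $w\in W_0^{1,r}(\Omega)$, $1<r<2$, solve $Aw=\hat\mu$, see [18]. Away from $E$, it lies in $W^{2,s}$ for all $s<\infty$, up to $\Gamma$. Green's formula gives

$$\int z\,d\hat\mu=-D\int_\Gamma z\,\partial_nw\qquad\text{for all }z\in Y\text{ with }Az=0. \tag{14}$$

Hence $w=\partial_nw=0$ on $I$, and we extend $w$ by zero across $I$. An $H^2_{\rm loc}$ function with $|\Delta w|\le C|w|$ on a connected open set is zero if it vanishes on a nonempty open subset [2]. Thus $w=0$ on $\Omega\setminus E$, hence almost everywhere, and $\hat\mu=0$. $\square$

**Proposition 4.3** (Adjoint Estimate). *Let (CC) hold. For critical points $u',u''$ of $P(p'),P(p'')$ near $(u^*,p^*)$, with arbitrary multipliers,*

$$\|\lambda'-\lambda''\|_{L^{q/(q-1)}(\Omega)}+\|\mu'-\mu''\|_{W^{2,q}(\Omega)'}\le Ce,\qquad e:=\|u'-u''\|+\|p'-p''\|.$$

*Proof.* Let $A''$ be the linearized operator at $(u'',p'')$. Subtracting the two equations (6) gives

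$$\Big|\int_\Omega(\lambda'-\lambda'')A''z+\int z\,d(\mu'-\mu'')\Big|\le Ce\|z\|_Y\qquad\forall z\in Y. \tag{15}$$

By (CC), the set $Z^*\cap\Omega$ is compact and discrete, say $\{x_1,\dots,x_m\}$. If $m=0$, put $I=\emptyset$. Otherwise, choose a nonempty open arc $I$ whose closure misses $Z^*$.

Choose small disjoint closed discs $B_i\subset\Omega$ around the $x_i$ on which all nearby gaps are uniformly convex. Let $x_i',x_i''$ be the minimizers of $g_{y'},g_{y''}$ in $B_i$. Then

$$|x_i'-x_i''|\le C\|y'-y''\|_{C^1(B_i)}\le Ce .$$

By (13), $\mu'$ is supported in $(\Gamma\setminus I)\cup\{x_1',\dots,x_m'\}$, and likewise for $\mu''$. For $q=2$, both measures vanish.

Given $\zeta\in L^q(\Omega)$, there is $z\in Y$ with

$$A''z=\zeta,\qquad z=0\ \text{ on }(\Gamma\setminus I)\cup\{x_1'',\dots,x_m''\},\qquad\|z\|_Y+\sum_i\|z\|_{C^1(B_i)}\le C\|\zeta\|_{L^q(\Omega)}.$$

To see this, solve the homogeneous Dirichlet problem first. If $m\ge1$, Lemma 4.2 provides $m$ Dirichlet data in $C_c^\infty(I)$ whose solutions at $(u^*,p^*)$ have an invertible matrix of values at $x_1,\dots,x_m$. This matrix stays uniformly invertible for $A''$ and the points $x_i''$. Hence the values at these points can be corrected.

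For this $z$, we have $\int z\,d\mu''=0$ and

$$\Big|\int z\,d\mu'\Big|\le C\sum_i|z(x_i')-z(x_i'')|\le Ce\|\zeta\|_{L^q(\Omega)}.$$

Now (15) gives the estimate for $\lambda'-\lambda''$. Using (15) again, with arbitrary $z\in W^{2,q}(\Omega)$, gives the estimate for $\mu'-\mu''$. $\square$

*Proof of sufficiency in Theorem 2.6(a).* Let $\pi\in\Pi$, and let $w\in Y_F$ be the derivative of $y(u,p)$ with respect to $p$ in the direction $\pi$. By (6), $\mathcal L_p\pi$ is the derivative of (1) with respect to $(y_d,u_d,\gamma)$ plus

$$-\int_\Omega\lambda\,Aw-\gamma\int_\Gamma(u-u_d)\,D\partial_nw. \tag{16}$$

Here $Aw\in L^q(\Omega)$ and $\partial_nw\in L^2(\Gamma)$ are locally Lipschitz in $(u,p)$, uniformly for $\|\pi\|\le1$. By Proposition 4.3, the two functionals $\mathcal L_p$ in (12) therefore differ by at most $Ce$. Young's inequality gives $\|u'-u''\|\le C\|p'-p''\|$. Propositions 2.2 and 4.3 now yield (9). Taking $p'=p''$ shows that $\lambda$ and $\mu$ are unique. $\square$

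## 5. Necessity of the contact condition

We first describe how nearby critical points are generated.

**Lemma 5.1** (Prescribed Critical Points). *Let $y_0\in Y_F$ obey (3), and let $\mu_0$ be admissible for $y_0$. There is a parameter $p_0$, differing from $p^*$ only in $u_d$ and $f$, for which $u_0=D^*\partial_ny_0$ is a critical point with state $y_0$ and multiplier $\mu_0$. If $y_0\to y^*$ in $Y_F$ and $\mu_0$ tends in $Y'$ to a multiplier $\mu^*$ of $u^*$, then $(u_0,p_0)\to(u^*,p^*)$.*

*Proof.* Define $f$ by (2). By the first isomorphism in (4), equation (6) determines the pair $(\lambda,\gamma(u_0-u_d))\in L^2(\Omega)\times L^2(\Gamma)$. This pair depends continuously on $(y_0,\mu_0)\in Y\times Y'$. $\square$

Fix a multiplier $\mu^*$ of $u^*$. Since $\|\delta_x-\delta_{x'}\|_{Y'}\le C|x-x'|^{1/2}$, we can approximate $\mu^*$ in $Y'$ by admissible finite sums of Dirac measures at points of $\operatorname{supp}\mu^*$.

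We can also remove unwanted contact. Let $X\subset\overline\Omega$ be finite. Let $\Sigma\subset\Omega\setminus X$ be empty or a segment, written as $[-\ell,\ell]\times\{0\}$ in Cartesian coordinates $(s,r)$. For $\bar x\in\Gamma$, let $\xi$ be the complex coordinate centered at $\bar x$ whose positive real axis points along $\nu(\bar x)$. Choose $\varphi$ smooth and positive on $\overline\Omega\setminus(X\cup\Sigma)$ with

$$\varphi=\begin{cases}|x-\bar x|^2&\text{near }\bar x\in X\cap\Omega,\\ \operatorname{Re}\xi^{3/4}&\text{near }\bar x\in X\cap\Gamma,\\ r^2+(|s|-\ell)_+^3&\text{near }\Sigma.\end{cases}$$

In the second case, $\varphi\ge c|x-\bar x|^{3/4}$. Moreover, $\Delta\varphi\in W^{1,\infty}(\Omega)$ and $\partial_n\varphi\in L^2(\Gamma)$, so $\varphi\in Y_F$.

Fix $\sigma\in C^\infty(\overline\Omega)$ equal to $1$ near $\{y^*=y_b\}$ and to $-1$ near $\{y^*=y_a\}$. Suppose that $y_1$ obeys (3), is close to $y^*$ in $Y_F$, and has $X\cup\Sigma\subset Z(y_1)$. Then, for small $\eta>0$, the function $y_0=y_1-\eta\sigma\varphi$ obeys (3), and

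$$Z(y_0)=X\cup\Sigma,\qquad g_{y_0}=g_{y_1}+\eta\varphi\ \text{ near }X\cup\Sigma. \tag{17}$$

We turn to **Step 3**. Let $u_0$ be a critical point of $P(p_0)$ near $(u^*,p^*)$, with linearized operator $A_0$. Let $p_t$ arise from $p_0$ by adding $t\zeta$ to the source, where $\zeta\in C_c^\infty(\Omega)$. For critical points $u_t$ of $P(p_t)$, $0\le t\le t_0$, with multipliers $\mu_t$, put

$$V(t)=J(u_t,p_t),\qquad b(t)=\mathcal L_f(u_t,p_t,\mu_t)\zeta .$$

For $\frac12<\theta<1$, we call this family a *$\theta$-path* if

$$\|u_t-u_0\|\le Ct^\theta,\qquad V(t')-V(t)\ge b(t)(t'-t)-C|t'-t|^{2\theta}\qquad\forall t,t'\in[0,t_0]. \tag{18}$$

The pair $(u_0,p_0)$ is *unstable* if, for some $\zeta\in C_c^\infty(\Omega)$, there is no $\theta$-path for any $\theta\in(\frac12,1)$ and any $t_0>0$.

Consider a $\theta$-path, with $t_0$ decreased if necessary. Since $b$ is bounded, $V$ is Lipschitz and $V'=b$ almost everywhere. Put

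$$\delta=\theta-\tfrac12,\qquad e_t=y(u_t,p_t)-y_0 .$$

Then $e_t=O(t^\theta)$ in $Y$. By (2), also $\Delta e_t=O(t^\theta)$ in $W^{1,4}(\Omega)$, so $e_t=O(t^\theta)$ in $C^2$ on compact subsets of $\Omega$. For any fixed $h\in Y$ with $A_0h=\zeta$, Taylor's formula gives

$$e_t=z_t+th+O(t^{2\theta})\ \text{ in }Y,\qquad A_0z_t=0,\qquad\|z_t\|_Y\le Ct^\theta. \tag{19}$$

The next lemma shows that such a path must preserve contact on the support of a suitable multiplier to better than first order.

**Lemma 5.2** (Persistence of Contact). *Let $\mu_0$ maximize $\int h\,d\mu$ among the multipliers of $u_0$. If a $\theta$-path satisfies*

$$|e_t|\le Ct^{1+\delta}\quad\text{on }Z(y(u_t,p_t)), \tag{20}$$

*then $\int|e_t|\,d|\mu_0|\le Ct^{1+\delta}$.*

*Proof.* Put $R(t)=(V(t)-V(0))/t$, and note that $2\theta\ge1+\delta$. Expansion (8) at $(u_t,p_t,\mu_t)$, together with (20), gives $b(t)-R(t)=O(t^\delta)$. Thus

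$$R'(t)=\frac{b(t)-R(t)}t=O(t^{\delta-1})\quad\text{a.e.}$$

Consequently, $R(t)=R_0+O(t^\delta)$ for some $R_0$, and $b(t)\to R_0$.

A weak-star cluster point $\bar\mu$ of $\mu_t$ as $t\downarrow0$ is a multiplier of $u_0$, and $R_0=\mathcal L_f(u_0,p_0,\bar\mu)\zeta$. By (6), the difference of two multipliers annihilates $\ker A_0\subset Y$. Therefore

$$R_0-\mathcal L_f(u_0,p_0,\mu_0)\zeta=\int h\,d(\bar\mu-\mu_0)\le0 .$$

Expansion (8) at $(u_0,p_0,\mu_0)$ now yields

$$\int|e_t|\,d|\mu_0|=t\big(R(t)-\mathcal L_f(u_0,p_0,\mu_0)\zeta\big)+O(t^{2\theta})\le Ct^{1+\delta}.\qquad\square$$

**Proposition 5.3** (Contact Along a Segment). *Let $y_0$ satisfy (17) with a segment $\Sigma$, and let $y_0$ be $C^\infty$ near the midpoint of $\Sigma$. Suppose that $u_0$ has a multiplier $\mu_0$ such that $|\mu_0|$ dominates a positive multiple of arc length on $\Sigma$. Then $(u_0,p_0)$ is unstable.*

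*Proof.* *Choice of $\zeta$.* Take an even real function $\psi\in C_c^\infty(\mathbb R)$ with small support, $\psi(0)=1$, and nonnegative Fourier transform. By interior regularity near the midpoint, the numbers

$$\varepsilon_k=e^{-k}+\sup\Big\{\Big|\int\psi(s)z(s,0)\cos(ks)\,ds\Big|:A_0z=0,\ \|z\|_Y\le1\Big\}$$

decay faster than every power of $1/k$. Choose integers $2\le k_1<k_2<\dots$ with $\varepsilon_{k_j}\le k_j^{-j^2}$, and set

$$h(s,r)=\psi(s)\psi(r)\sum_jk_j^{-j}\cos(k_js),\qquad\zeta=A_0h .$$

Both functions belong to $C_c^\infty(\Omega)$. Lemma 4.2, with $E=\Sigma\cup(X\cap\Omega)$ and $I\cap X=\emptyset$, shows that all multipliers of $u_0$ agree in $\Omega$. Hence $\mu_0$ maximizes $\int h\,d\mu$.

*Verification of (20).* Suppose that a $\theta$-path exists. As $V$ is Lipschitz, (8) gives $\|e_t\|_{L^1(\Sigma)}\le Ct$. For small $\rho>0$, functions $w$ on $\Sigma$ satisfy

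$$\|w'\|_\infty\le C\big(\rho^{-2}\|w\|_{L^1}+\rho\|w''\|_\infty\big).$$

With $\rho=t^{(1-\theta)/3}$, we obtain $|\partial_se_t|\le Ct^{(1+2\theta)/3}$ on $\Sigma$.

Let $x$ be a contact point of $y(u_t,p_t)$, say for the upper bound, and write $g_0=g_{y_0}$. For small $t$, we have $g_0(x)=e_t(x)=O(t^\theta)$. Thus $x$ is close to its nearest point $\bar x\in X\cup\Sigma$, where $y_0$ touches the same bound. Since $e_t(\bar x)\le0$,

$$\eta\varphi(x)\le g_0(x)\le e_t(x)-e_t(\bar x). \tag{21}$$

For $\bar x\in X\cap\Gamma$, the right side is at most $Ct^\theta|x-\bar x|^{1/2}$. For $\bar x\in X\cap\Omega$, it is at most $Ct^\theta|x-\bar x|$. In both cases $g_0(x)\le Ct^\theta g_0(x)^{1/2}$, so $g_0(x)\le Ct^{2\theta}$.

For $\bar x\in\Sigma$, write $x=(s,r)$ and $a=(|s|-\ell)_+$. Then (21) gives

$$g_0(x)\le C\big(t^\theta|r|+t^\theta a^2+t^{(1+2\theta)/3}a\big)\le C\big(t^\theta g_0(x)^{1/2}+t^{(1+2\theta)/3}g_0(x)^{1/3}\big).$$

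Hence $g_0(x)\le Ct^{\theta+1/2}=Ct^{1+\delta}$, and (20) is proved.

*The contradiction.* Lemma 5.2 and (19) give $\|h+z_t/t\|_{L^1(\Sigma)}\le Ct^\delta$. Therefore

$$c_k:=\int\psi(s)h(s,0)\cos(ks)\,ds\le C\big(t^\delta+t^{\theta-1}\varepsilon_k\big).$$

Taking $t=\varepsilon_{k_j}$ yields $c_{k_j}\le Ck_j^{-\delta j^2}$ for large $j$. But $\psi^2$ has nonnegative Fourier transform, so $c_{k_j}\ge\frac12k_j^{-j}\int\psi^2$. These bounds are incompatible as $j\to\infty$. $\square$

**Proposition 5.4** (Fully Active Boundary). *Let $F=W^{1,q}(\Omega)$. Suppose that (T) holds, $\Gamma\subset Z^*$, and $Z^*\cap\Omega=N^*\ne\emptyset$. Then there are unstable pairs arbitrarily close to $(u^*,p^*)$, obtained by changing $u_d$ only.*

*Proof.* The set $N^*=\{x_1,\dots,x_m\}$ is finite. We take $y_0=y^*$. By (14), there are $\omega_i\in C(\Gamma)$ with

$$z(x_i)=\int_\Gamma z\,\omega_i\qquad\text{for all }z\in\ker A_0 .$$

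By Lemma 4.2, $\omega_1$ does not vanish identically.

Let $\hat\mu$ be an admissible finite sum of Dirac measures close to $\mu^*$ in $Y'$. Choose $s_0\in\Gamma\setminus\operatorname{supp}\hat\mu$ with $\omega_1(s_0)\ne0$. For small $\varepsilon>0$, apply Lemma 5.1 to

$$\mu_0=\hat\mu+\varepsilon\sigma\,\big(\delta_{x_1}+\varrho\,ds|_\Gamma\big),\qquad\varrho(x)=\frac1{1+\big|\log|x-s_0|\big|},\quad\varrho(s_0)=0 .$$

The Green functions with poles $x_i$ are linearly independent. Hence there is $\zeta\in C_c^\infty(\Omega)$ such that the solution of $A_0h=\zeta$, $h|_\Gamma=0$ satisfies $h(x_i)=\sigma(s_0)\omega_i(s_0)$ for all $i$.

If $\mu$ is another multiplier, then $\mu-\mu_0$ annihilates $\ker A_0$, so

$$\mu-\mu_0=\sum_ic_i\,(\delta_{x_i}-\omega_i\,ds|_\Gamma)$$

with real numbers $c_i$. Near $s_0$, the nonnegative measure $\sigma\mu$ has the continuous density $\varepsilon\varrho-\sigma\sum c_i\omega_i$. Evaluating it at $s_0$ gives $\int h\,d(\mu-\mu_0)=\sum c_ih(x_i)\le0$. Thus $\mu_0$ maximizes $\int h\,d\mu$.

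Suppose that a $\theta$-path exists. At its contact points on $\Gamma$, we have $e_t=0$. By (13), its other contact points are close to some $x_i$. There $g^*\ge c|x-x_i|^2$, and the argument following (21) gives $|e_t|\le Ct^{2\theta}$. So Lemma 5.2 applies:

$$|e_t(x_1)|+\int_\Gamma|e_t|\,\varrho\le Ct^{1+\delta}.$$

Splitting $\Gamma$ at $|x-s_0|=t$, we find

$$\int_\Gamma|e_t|\le Ct^{1+\theta}+C|\log t|\,t^{1+\delta}=o(t).$$

Since $h|_\Gamma=0$, (19) gives $z_t(x_1)=\int_\Gamma z_t\,\omega_1=o(t)$. Evaluating (19) at $x_1$ then gives $h(x_1)=0$, contrary to the choice of $s_0$. $\square$

In **Step 4**, we reduce all other violations of (CC) to Proposition 5.3.

**Lemma 5.5** (Flattening). *Let $x_0\in Z^*$ satisfy one of the following:*

(i) $F=L^2(\Omega)$;

(ii) $F=L^q(\Omega)$, $q>2$, *and* $x_0\in\Omega$;

(iii) $F=W^{1,q}(\Omega)$, $x_0\in\Omega$, *and $\nabla^2g^*(x_0)$ is singular;*

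(iv) $q>2$, $x_0\in\Gamma$, *and* $\liminf_{x\to x_0}g^*(x)/d(x)=0$.

*Then, for every $\varepsilon>0$, there is $y_1$ obeying (3), with $\|y_1-y^*\|_{Y_F}<\varepsilon$ and $y_1=y^*$ outside $B_\varepsilon(x_0)$, which has the following property. On some disc in $\Omega\cap B_\varepsilon(x_0)$, the gap of $y_1$ is the square of an affine function, possibly zero, which vanishes at the center of the disc.*

*Proof.* Suppose that the upper bound is active at $x_0$, and start from $g=y_b-y^*$. A *move* replaces $g$ by a nonnegative function which differs from it only in $B_\varepsilon(x_0)$, and by an arbitrarily small amount in $Y_F$. We perform finitely many moves and keep the name $g$. For small $\varepsilon$, they do not violate the lower bound.

*Taylor moves; cases (ii) and (iii).* Let $q>2$. Put $k=2$ if $F=L^q(\Omega)$ and $k=3$ if $F=W^{1,q}(\Omega)$. Suppose that, near $\bar x\in\overline\Omega\cap B_\varepsilon(x_0)$, the function $g$ is the restriction of a $W^{k,q}$ function on a full disc, whose Taylor polynomial $T$ of degree $k-1$ at $\bar x$ is nonnegative. Let $\chi_\rho$ be a scaled cutoff function, equal to $1$ on $B_\rho(\bar x)$ and supported in $B_{2\rho}(\bar x)$. Morrey's inequality and scaling give

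$$\|\chi_\rho(g-T)\|_{W^{k,q}}\le C\|\nabla^kg\|_{L^q(B_{2\rho}(\bar x))}\to0\qquad(\rho\to0).$$

Thus passing to $(1-\chi_\rho)g+\chi_\rho T$ is a move. With $\bar x=x_0$, this settles (ii), where $T=0$. It also settles (iii), where $T$ is the square of a linear form in $x-x_0$.

*Case (i).* Approximate $g$ in $Y$ by a smooth positive function $\tilde g$, and pass to $(1-\chi)g+\chi\tilde g$, where $\chi$ is a fixed cutoff function around $x_0$. Let $\chi_0$ be a cutoff function with $\chi_0(x_0)=1$, supported in the interior of $\{\chi=1\}$. Subtract the largest multiple of $\chi_0$ which preserves nonnegativity. Its coefficient is at most $\tilde g(x_0)$, hence small. Now $g$ is smooth near one of its zeros $\bar x\in\overline\Omega\cap B_\varepsilon(x_0)$.

Let $\vartheta$ be a cutoff function on $\mathbb R$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\vartheta_\rho(x)=\vartheta(\log|x-\bar x|/\log\rho)$. Since $g\le C|x-\bar x|$ and $|\nabla^j\vartheta_\rho|\le C|x-\bar x|^{-j}/|\log\rho|$ for $j=1,2$, we have

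$$\|\vartheta_\rho g\|_{H^2(\Omega)}^2\le C\rho^2+\frac{C}{|\log\rho|}.$$

So passing to $(1-\vartheta_\rho)g$ is a move, and the result vanishes on $\Omega\cap B_{\rho^2}(\bar x)$.

*Case (iv): creating interior contact.* Let $\nu=\nu(x_0)$. By Lemma 4.1, $g(x_0+\tau\nu)/\tau\to0$. Let $\chi$ be a cutoff function equal to $1$ on a small closed disc $B$ around $x_0$. Adding a small multiple of $\chi|x-x_0|^2$ preserves this limit and makes $x_0$ the only zero of $g$ in $B\cap\overline\Omega$.

Let $\chi_0$ be a cutoff function supported in $B$ and equal to $1$ near $x_0$. For $\eta>0$, put

$$g_\eta=g+\eta\chi-t_\eta\chi_0d,\qquad t_\eta=\min_{\{\chi_0d>0\}}\frac{g+\eta}{\chi_0d}.$$

Then $g_\eta\ge0$, and $t_\eta\to0$ as $\eta\to0$. Moreover, $g_\eta$ has a zero $x_\eta\in\Omega\cap B$, and $x_\eta\to x_0$. For $F=L^q(\Omega)$, a Taylor move at $x_\eta$ finishes the proof. From now on, let $F=W^{1,q}(\Omega)$.

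*Moving the contact point to the boundary.* Choose $\tau=\tau_\eta\downarrow0$ such that $\bar x=x_\eta-\tau\nu\in\Gamma$. If the support of $\chi$ was chosen small enough, the function

$$\hat g=\chi\,g_\eta(\cdot+\tau\nu)+(1-\chi)g_\eta\ge0$$

is defined on $\overline\Omega$. By continuity of translations, $\hat g\to g$ in $H^{3/2}(\Omega)$ as $\eta\to0$. Write

$$\Delta\hat g=\chi\,(\Delta g_\eta)(\cdot+\tau\nu)+(1-\chi)\Delta g_\eta+r_\eta .$$

The sum of the first two terms tends to $\Delta g$ in $W^{1,q}(\Omega)$. The remainder $r_\eta$ tends to $0$ in $L^2(\Omega)$ and is supported in $K=\operatorname{supp}\nabla\chi$.

Let $w\in H_0^1(\Omega)$ solve $\Delta w=r_\eta$. Then $w\to0$ in $H^2(\Omega)$, and in $C^\infty$ on compact subsets of $\overline\Omega\setminus K$. Take a cutoff function $\chi_1$ equal to $1$ near $K$ and supported in $B_\varepsilon(x_0)\setminus\{x_0\}$. The function

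$$\hat g+\chi_1\big(\|w\|_\infty-w\big)$$

is nonnegative and tends to $g$ in $Y_F$, because $r_\eta$ cancels in its Laplacian. Near $\bar x$, it is a translate of $g_\eta$ near the interior zero $x_\eta$. After a Taylor move, $g$ therefore coincides near $\bar x\in\Gamma$ with a nonnegative quadratic form $T$ in $x-\bar x$.

*Making the form degenerate.* In the complex coordinate $\xi$ at $\bar x$, write $T=c_0|\xi|^2+\operatorname{Re}(a_1\xi^2)$, where $|a_1|\le c_0$. Choose $a_2\in\mathbb C$ with $|a_2|=c_0-|a_1|$ and $|a_1+a_2|=c_0$. For small $\rho>0$, the exterior disc condition gives $|\xi+\rho|\ge\rho$ on $\overline\Omega$. Hence the harmonic function

$$H_\rho=\operatorname{Re}\frac{a_2\,\rho\,\xi^2}{\xi+\rho}$$

satisfies $|H_\rho|\le|a_2||\xi|^2\le T$. The identity $\rho\xi^2/(\xi+\rho)=\rho(\xi-\rho)+\rho^3/(\xi+\rho)$ shows that $H_\rho=O(\rho)$ in $C^1(\overline\Omega)$, and in $C^\infty$ away from $\bar x$.

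Let $\chi_2$ be a fixed cutoff function equal to $1$ near $\bar x$ and supported where $g=T$. Adding $\chi_2H_\rho$ is a move. The new Taylor polynomial $c_0|\xi|^2+\operatorname{Re}((a_1+a_2)\xi^2)$ is the square of a real linear form $\Lambda$ in $x-\bar x$. After another Taylor move, $g=\Lambda^2$ near $\bar x$.

Finally, fix a cutoff function $\chi_3$ equal to $1$ near $\bar x$ and supported where $g=\Lambda^2$. Replace $\Lambda^2$ by $(\Lambda-\Lambda(x')\chi_3)^2$, with $x'\in\Omega$ close to $\bar x$. This move gives the required form on a disc centered at $x'$. $\square$

*Proof of Theorem 2.6(b) and (d).* Let (CC) fail. We claim that there are unstable pairs arbitrarily close to $(u^*,p^*)$, with only $u_d$ and $f$ changed in the parameter. Either Proposition 5.4 gives this, or some $x_0\in Z^*$ is covered by Lemma 5.5.

In the latter case, approximate $\mu^*$ in $Y'$ by an admissible measure

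$$m_0\delta_{x_0}+\sum_{x\in X}m_x\delta_x ,$$

where $X\subset Z^*\setminus\{x_0\}$ is finite and $m_0=0$ is allowed. Apply Lemma 5.5 with a small $\varepsilon<\operatorname{dist}(x_0,X)$. The gap of $y_1$ vanishes on a segment $\Sigma$ inside the resulting disc. Let $y_0=y_1-\eta\sigma\varphi$ as in (17). Define $\mu_0$ by replacing $m_0\delta_{x_0}$ with $m_0+\varepsilon\sigma(x_0)$ times normalized arc length on $\Sigma$. Lemma 5.1 and Proposition 5.3 prove the claim.

Suppose that $u^*$ is $\theta$-stable with $\theta>1/2$, where we may take $\theta<1$. For a sufficiently close unstable pair, local uniqueness gives $u_0=u_{p_0}$. By (8), the controls $u_{p_t}$ satisfy both inequalities in (18). This contradiction proves (b).

Under (SC), the controls $u_{p_t}$ exist by (c), and the second inequality in (18) follows from (11). So the first one fails for every $\theta>1/2$, which is the first assertion in (10). By (16), $\mathcal L_f\zeta=-\int_\Omega\lambda\zeta$. Hence (12) gives

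$$2\kappa\|u_{p_t}-u_{p_0}\|^2\le t\,\Big|\int_\Omega(\lambda_t-\lambda_0)\zeta\Big|+Ct^2,$$

and the second assertion follows. $\square$

## 6. Necessity of the second order condition

It remains to carry out **Step 5**.

*Proof of necessity in Theorem 2.6(a).* Let $u^*$ be Lipschitz stable. By part (b), (CC) holds.

*Uniform growth.* The local minimizer $u^*$ is strict, since nearby feasible controls with the same cost would be local minimizers and hence critical points. By Lemma 2.4(c), $u_p$ therefore minimizes $P(p)$ on a fixed ball around $u^*$ for all $p$ near $p^*$.

Replacing $u_d$ by $u_d+w/\gamma$ adds $-(w,u)$ and a constant to the objective. For small $w$, it moves the minimizer by at most $L_1\|w\|$, with $L_1$ independent of $p$. Hence every feasible $u$ in the ball satisfies

$$J(u,p)-(w,u-u_p)\ge J(u_p,p)-L_1\|w\|^2 .$$

For $u$ near $u_p$, the choice $w=(u-u_p)/(2L_1)$ gives

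$$J(u,p)\ge J(u_p,p)+\frac1{4L_1}\|u-u_p\|^2. \tag{22}$$

*Reduction to finite contact.* Let $\mu^*$ be a multiplier of $u^*$, and let $z_v=0$ on $\operatorname{supp}\mu^*$. By (CC), the part of $\operatorname{supp}\mu^*$ in $\Omega$ is a finite subset of $N^*$. Approximate $\mu^*$ in $Y'$ by an admissible measure $\mu_0$ with finite support $X\subset\operatorname{supp}\mu^*$ and with $\mu_0=\mu^*$ in $\Omega$. Let $y_0=y^*-\eta\sigma\varphi$ as in (17), with $\Sigma=\emptyset$. Lemma 5.1 gives a pair $(u_0,p_0)$, and $u_0=u_{p_0}$.

Elements of $\ker A_0$ attain arbitrary values on $X$: prescribe the trace on $X\cap\Gamma$, and then use Lemma 4.2 with $I\cap X=\emptyset$. The same is true for $\eta=0$. Hence there are directions $v_0$, converging to $v$ as $\eta\to0$, whose linearized states $z$ at $(u_0,p_0)$ vanish on $X$. With $g_0=g_{y_0}$, put

$$c_x=\tfrac12\nabla z(x)^\top\big(\nabla^2g_0(x)\big)^{-1}\nabla z(x)\quad(x\in X\cap\Omega),\qquad c_x=0\quad(x\in X\cap\Gamma).$$

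Choose $v_1$ such that

$$y(u_0+tv_0+t^2v_1,p_0)=y_0+tz+t^2z_1+O(t^3)\ \text{ in }Y,\qquad\sigma(x)z_1(x)=-c_x\ \text{ for }x\in X.$$

*A feasible curve.* As $t\downarrow0$, this state can violate (3) only in shrinking neighborhoods of $X$. Near $x\in X\cap\Omega$, Taylor's formula gives

$$g_0-t\sigma z\ge-(c_x+o(1))t^2$$

in these neighborhoods. At distance $\rho$ from $x\in X\cap\Gamma$, we have

$$g_0-t\sigma z\ge c\eta\rho^{3/4}-Ct\rho^{1/2}\ge-C_\eta t^3 .$$

By the choice of $z_1$, the violation is $o(t^2)$. Lemma 2.4(b) restores feasibility by a correction of size $o(t^2)$.

Insert the corrected control into (8) and (22), divide by $t^2/2$, and let $t\downarrow0$. This yields

$$\mathcal L_{uu}(u_0,p_0,\mu_0)(v_0,v_0)+2\sum_{x\in X}|\mu_0|(\{x\})\,c_x\ge\frac{\|v_0\|^2}{2L_1}.$$

Letting first $\eta\to0$ and then $\mu_0\to\mu^*$ in $Y'$, we obtain $Q_{\mu^*}(v)\ge\|v\|^2/(2L_1)$. Thus (SC) holds, and the proof of Theorem 2.6 is complete. $\square$

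## 7. Conclusion

For the planar problem (1)–(3), with smooth boundary and bounds and under the linearized Slater condition, Lipschitz stability has been characterized for three kinds of source spaces. The difficulty with the adjoint state observed in [8] reflects an instability of the problem itself. Under (SC), either the contact condition holds and the primal and dual variables are all Lipschitz, or it fails, the best exponent for the control is $1/2$, and the adjoint state satisfies no Hölder estimate. Three-dimensional domains, additional control constraints, and source spaces smoother than $W^{1,4}(\Omega)$ are not covered by this characterization.
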